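# Strong convergence of the relaxed inertial forward-backward method by inertia alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial forward-backward methods are usually made strongly convergent by adding an anchor term or hybrid projections. We prove that neither is needed if the inertial parameter may be negative. Take the relaxation parameters $\lambda_n=cn^{-\gamma}$ with $0<c\le1$ and $4/5<\gamma\le1$, and let $a>0$, $b\ge0$, $\max\{a,b\}>1$. Then there is one sequence $\theta_n\in[-a,b]$ for which the plain relaxed inertial method converges strongly to a zero of $A+B$ in every uniformly smooth Banach space, whenever $B$ is m-accretive, the forward step is nonexpansive and a zero exists. If $a=0$ or $\max\{a,b\}<1$, no such sequence exists, and deterministic adaptive rules also fail, already in Hilbert space. When the relaxation parameters are designed as well, strong convergence comes with the residual bound $O(\log n/n)$ for $\theta_n\in[-\varepsilon,1+\varepsilon]$, and with the optimal bound $O(1/n)$ for unrestricted $\theta_n$.

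**Key Words and Phrases:** Accretive operator, forward-backward splitting, inertial extrapolation, strong convergence, uniformly smooth Banach space.

**2020 Mathematics Subject Classification:** 47H06, 47H09, 47J25, 47J26.

## 1. Introduction

Let $E$ be a real Banach space and $B:E\to2^E$ an m-accretive operator. Let $A:E\to E$ and $\mu>0$ be such that $I-\mu A$ is nonexpansive. We are concerned with finding $x\in E$ such that

$$0\in Ax+Bx. \tag{1.1}$$

The solution set $\Theta$ is assumed to be nonempty. It is the fixed point set of the forward-backward mapping $T=(I+\mu B)^{-1}(I-\mu A)$. The relaxed inertial forward-backward method is

$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\lambda_n)u_n+\lambda_nTu_n,\end{cases}\qquad n\ge1. \tag{1.2}$$

In Hilbert space, (1.2) converges weakly under various conditions on the parameters (see [2, 3, 15, 16, 17]). Without inertia, strong convergence can fail [9, 11], and a recent preprint [24] shows the same for FISTA with nonnegative momentum. To obtain strong convergence without further assumptions on $A$ and $B$, one usually changes the algorithm. Either one projects onto auxiliary sets $C_n\cap Q_n$ [8], or one adds an anchor term of the kind introduced by Halpern [12].

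Abass, Izuchukwu, Mewomo and Dong [1] asked for strongly convergent inertial algorithms that avoid the sets $C_n$ and $Q_n$. Their algorithm, set in uniformly convex and uniformly smooth spaces, adds to (1.2) an anchor term $\alpha_nf(v_n)$, where $f$ is a contraction and $\{v_n\}$ is a given convergent sequence. They also assume $\sum\theta_n\|x_n-x_{n-1}\|<\infty$; see [6] for a related method. In such results the anchor produces the strong convergence, and the inertial term is treated as an error.

**Remark 1.1.** This leaves a basic question. *Can the inertial term itself produce strong convergence, with nothing added to (1.2)?* We call a pair of real sequences $\{\theta_n\},\{\lambda_n\}$ **universal** if (1.2) converges strongly to a fixed point of $T$ for every uniformly smooth $E$, every nonexpansive $T:E\to E$ with a fixed point, and all $x_0,x_1\in E$. To our knowledge, no universal pair was known.

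We show that universal pairs exist, and we locate the amount of inertia they need. Let $\lambda_n=cn^{-\gamma}$ with $0<c\le1$ and $4/5<\gamma\le1$, and let $a,b\ge0$ with $\max\{a,b\}\ne1$. Our main result (Theorems 3.3 and 3.4, Corollary 3.5) is that

$$\text{some sequence }\theta_n\in[-a,b]\text{ gives a universal pair}\iff a>0\ \text{ and }\ \max\{a,b\}>1 .$$

Thus the customary range $[0,1]$ does not suffice, but every neighbourhood of it does. No condition is placed on the iterates, and uniform convexity is not used.

If we also choose $\lambda_n\in[0,1]$, inertia gives acceleration together with strong convergence (Theorem 3.6). The residual $\|x_n-Tx_n\|$ is then $O(\log n/n)$ with $\theta_n\in[-\varepsilon,1+\varepsilon]$, and $O(1/n)$ with unrestricted $\theta_n$. Without inertia the worst-case order is no better than $1/\sqrt n$ [7], and the order $1/n$ is optimal even in Hilbert space [19].

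The idea is that the line through $x_{n-1}$ and $x_n$ can retain a distant point $v_n$ even though $x_n-x_{n-1}\to0$. Each step displaces this point. If the iterates sweep back and forth along the line, the displacements cancel up to a summable error, and $v_n$ acts as an anchor that converges along a subsequence. Working with a convergent anchor instead of a fixed one was suggested by [1].

The closest earlier work rewrites Halpern's iteration as a momentum method (see [5, 7, 22]). Those recursions contain an additional correction term involving a previous value of $T$, and they are not of the form (1.2). Alternated inertia [13] and negative momentum [10] have been used before for other purposes.

## 2. Preliminaries

An operator $B$ is accretive if $\|x-y\|\le\|x-y+t(x'-y')\|$ for all $t>0$, $x'\in Bx$ and $y'\in By$. It is m-accretive if, in addition, $I+tB$ is onto for all $t>0$. Its resolvents are then nonexpansive and defined on all of $E$.

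If $E$ is uniformly smooth, the normalized duality mapping $j$ is single-valued and uniformly continuous on bounded sets, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle. \tag{2.1}$$

The mapping $A$ is $\rho$-inverse strongly accretive if $\langle Ax-Ay,j(x-y)\rangle\ge\rho\|Ax-Ay\|^2$ for all $x,y$. Suppose that $E$ is 2-uniformly smooth, so that $\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+\kappa\|y\|^2$ for some $\kappa$. Then $I-\mu A$ is nonexpansive for such an $A$ whenever $0<\mu\le2\rho/\kappa$ (see [14]).

The mapping $T$ in (1.2) is nonexpansive. Conversely, every nonexpansive $T:E\to E$ arises in this way, with $A=I-T$, $B=0$ and $\mu=1$. Throughout, $T$ is therefore any nonexpansive mapping with fixed point set $\Theta\neq\emptyset$. We write

$$G=I-T .$$

This mapping is 2-Lipschitz and vanishes on $\Theta$.

**Lemma 2.1.** [20] *Let $E$ be uniformly smooth and $z\in E$. For $0<t<1$ define $q_t$ by $q_t=tz+(1-t)Tq_t$. Then $q_t\to Qz$ strongly as $t\to0$, where $Q$ is the sunny nonexpansive retraction of $E$ onto $\Theta$.*

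**Remark 2.2.** We use the following standard consequence. If $\{y_k\}$ is bounded and $Gy_k\to0$, then

$$\limsup_{k\to\infty}\langle z-Qz,j(y_k-Qz)\rangle\le0. \tag{2.2}$$

Indeed, (2.1) gives

$$\|q_t-y_k\|^2\le(1-t)^2(\|q_t-y_k\|+\|Gy_k\|)^2+2t\langle z-y_k,j(q_t-y_k)\rangle .$$

Hence $\limsup_k\langle z-q_t,j(y_k-q_t)\rangle\le\frac t2\sup_k\|q_t-y_k\|^2$. Now let $t\to0$ and use the uniform continuity of $j$.

**Lemma 2.3.** [23] *Let $r_k\ge0$ and $r_{k+1}\le(1-\alpha_k)r_k+\alpha_k\delta_k$, where $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$ and $\limsup\delta_k\le0$. Then $r_k\to0$.*

The next lemma is a version of known results on Halpern's iteration (compare [21, 23]). We prove it in the form we need.

**Lemma 2.4.** *Let $0<h_k\le1$, $0<t_k\le t_{k+1}\le t_k+h_k/2$, $t_k\to\infty$ and $\alpha_k=h_k/(t_k+h_k)$. Suppose that*

$$y_{k+1}=\alpha_kz_k+(1-\alpha_k)(y_k-h_kGy_k),\qquad k\ge1. \tag{2.3}$$

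(i) *Let $p\in\Theta$. If $\|y_1-p\|\le D$, $\sup_k\|z_k-p\|\le D$ and $\sum\|z_{k+1}-z_k\|\le V$, then $t_k\|Gy_k\|\le(4+2t_1)D+V$ for all $k$.*

(ii) *If $E$ is uniformly smooth and $z_k\to z$, then $y_k\to Qz$ strongly.*

*Proof.* (i) By induction, $\|y_k-p\|\le D$. Put

$$R_k=y_k+t_kGy_k-z_k,\qquad R_k'=y_{k+1}+t_kGy_{k+1}-z_k.$$

Then $y_{k+1}=y_k-\alpha_kR_k$, and so

$$R_k'=\big(1-\alpha_k(1+t_k)\big)R_k-t_k(Ty_{k+1}-Ty_k).$$

Since $\alpha_k(1+t_k)\le1$, we obtain $\|R_k'\|\le(1-\alpha_k)\|R_k\|$. With $q=t_{k+1}/t_k$ we have

$$R_{k+1}=qR_k'-(q-1)(y_{k+1}-z_k)-(z_{k+1}-z_k).$$

Here $0\le(q-1)(1-\alpha_k)\le\alpha_k/2$ and $\|y_{k+1}-z_k\|\le2(1-\alpha_k)D$. Therefore

$$\|R_{k+1}\|\le(1-\alpha_k/2)\|R_k\|+\alpha_kD+\|z_{k+1}-z_k\|.$$

As $\|R_1\|\le(2+2t_1)D$, it follows that $\|R_k\|\le(2+2t_1)D+V$. This proves (i).

(ii) Since $1-\alpha_k\le t_k/t_{k+1}$, we have $\sum\alpha_k=\infty$. Let $\{y_k'\}$ satisfy (2.3) with $z$ in place of $z_k$. It is bounded, and $Gy_k'\to0$ by (i). By (2.1),

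$$\|y_{k+1}'-Qz\|^2\le(1-\alpha_k)\|y_k'-Qz\|^2+2\alpha_k\langle z-Qz,j(y_{k+1}'-Qz)\rangle.$$

So $y_k'\to Qz$ by (2.2) and Lemma 2.3. Finally,

$$\|y_{k+1}-y_{k+1}'\|\le(1-\alpha_k)\|y_k-y_k'\|+\alpha_k\|z_k-z\|,$$

and Lemma 2.3 applies again. $\square$

## 3. Main results

We first put coordinates on the line through two consecutive iterates.

**Lemma 3.1.** *Let $\{\xi_n\}_{n\ge n_1}$ be positive numbers with $\xi_{n+1}\ne\xi_n$. Put $\theta_n=0$ for $n\le n_1$ and*

$$\theta_n=\frac{\xi_{n-1}}{\xi_{n+1}}\cdot\frac{\xi_{n+1}-\xi_n}{\xi_n-\xi_{n-1}},\qquad n>n_1. \tag{3.1}$$

*Let $\{x_n\}$ be generated by (1.2), and put $g_n=Gu_n$. Starting from $v_{n_1}=x_{n_1}$ and $w_{n_1}=0$, define*

$$\omega_n=\frac{\lambda_n\xi_{n+1}}{\xi_{n+1}-\xi_n},\qquad v_{n+1}=v_n-\omega_ng_n,\qquad w_{n+1}=w_n+\xi_n\omega_ng_n, \tag{3.2}$$

*and let $P_n(\xi)=v_n+w_n/\xi$. Then, for $n\ge n_1$,*

$$x_n=P_n(\xi_n),\qquad u_n=P_n(\xi_{n+1}),\qquad P_{n+1}(\xi)=P_n(\xi)-\Big(1-\frac{\xi_n}{\xi}\Big)\omega_ng_n. \tag{3.3}$$

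*Proof.* The last identity follows from (3.2), and the first two hold for $n=n_1$. If they hold for $n$, then

$$P_{n+1}(\xi_n)=x_n,\qquad P_{n+1}(\xi_{n+1})=u_n-\lambda_ng_n=x_{n+1}.$$

By (3.1), $\xi_{n+2}^{-1}=\xi_{n+1}^{-1}+\theta_{n+1}(\xi_{n+1}^{-1}-\xi_n^{-1})$. Since $P_{n+1}$ is affine in $1/\xi$, this gives $u_{n+1}=P_{n+1}(\xi_{n+2})$. $\square$

Multiplying all $\xi_n$ and $w_n$ by the same positive constant changes none of $\theta_n,\omega_n,v_n$. We shall define $\{\xi_n\}$ in consecutive blocks, and we always normalize so that $\xi=1$ at the start of the block under discussion.

A *word* is a finite sequence of nonzero real numbers, called its letters. For a word $W$, let $-W$ be the word with all signs changed, $W^L$ the concatenation of $L$ copies of $W$, and $\sigma(W)$ the sum of the reciprocals of its letters. Given $a$ and $b$, a word is *admissible* if the ratio of each letter to the preceding one lies in $(-a,b)$.

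For $0<\eta\le1$ we use the weights

$$\pi_{m,i}=\frac{\eta(1+\eta)^{i-1}}{(1+\eta)^m-1},\qquad1\le i\le m. \tag{3.4}$$

They have sum 1 and satisfy $\pi_{m,1}\le1/m$ and $\pi_{m,m}\ge\eta/2$. Moreover, $\pi_{m,1}$ decays exponentially in $m$.

**Lemma 3.2.** *Let $a>0$, $b\ge0$ and $\max\{a,b\}>1$. There are a word $W$ of integers with sum 1 and a number $e\in\{0,1\}$ with the following property. For every $K>0$ there is a continuous family $U(s)$, $0\le s\le1$, of words of one length and with sum $e$, such that the concatenation $W\,W\,U(s)\,(-W)$ is admissible and*

$$\sigma(U(0))>K,\qquad\sigma(U(1))<-K.$$

*Proof.* Suppose first that $b>1$. Choose $\eta\in(0,1]$ with $\eta<a$ and $1+\eta<b$. Let $\Lambda=4/\eta$, $W=(1)$ and $e=0$. For $m\ge\Lambda/\eta$, let $d(s)$ be the word with letters

$$d_i(s)=\Lambda\Big(\big(1-\tfrac s2\big)\pi_{m,i}+\frac{s}{2m}\Big),\qquad1\le i\le m.$$

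Its sum is $\Lambda$ and its ratios lie in $[1,1+\eta]$. Also $d_1(s)\le\eta$ and $d_m(s)\ge1$. Hence $U(s)=(d(s),-d(1-s))$ has sum 0, and the required concatenation is admissible. For large $m$,

$$\sigma(U(0))=-\sigma(U(1))\ge\frac1{\Lambda\pi_{m,1}}-\frac{2m^2}{\Lambda}>K.$$

Suppose next that $a>1$. Choose an integer $q\ge1$ such that $\eta=1/q$ satisfies $1+\eta<a$. Let $\Lambda=2(q+1)/\eta$, $W=(q+1,-q)$ and $e=1$. For even $m\ge2\Lambda$, put

$$d_i(s)=(-1)^{i-1}\big(\Lambda\pi_{m,i}+\tfrac s2\big),\qquad U(s)=(d(s),1,-d(1-s)).$$

The sum of $d(s)$ does not depend on $s$, so $U(s)$ has sum 1. We have $|d_1(s)|\le1$ and $|d_m(s)|\ge q+1$. Thus all ratios in $W\,W\,U(s)\,(-W)$ lie in $[-1-\eta,0)$. The sums $\sigma(d(s))$ are alternating, with terms of decreasing modulus. Therefore

$$\sigma(d(0))\ge\frac{\eta}{2\Lambda\pi_{m,1}},\qquad0\le\sigma(d(1))\le2,$$

and the conclusion follows for large $m$. $\square$

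**Theorem 3.3.** *Let $\lambda_n=cn^{-\gamma}$ with $0<c\le1$ and $4/5<\gamma\le1$. Let $a>0$, $b\ge0$ and $\max\{a,b\}>1$. There is a sequence $\theta_n\in[-a,b]$, depending only on $a,b,c,\gamma$, with the following property.*

*Let $E$ be any uniformly smooth real Banach space. Let $B$ be m-accretive, let $I-\mu A$ be nonexpansive, and let $\Theta=(A+B)^{-1}(0)\neq\emptyset$. Then, for all $x_0,x_1\in E$, the sequence generated by (1.2) converges strongly to a point of $\Theta$.*

*Proof.* Take $W$ and $e$ from Lemma 3.2. Let $r$ be the length of $W$, let $p_1,\dots,p_r$ be its partial sums, and fix an integer $R>\max_l|p_l|$. Take the family $U(s)$ corresponding to $K=(4R+1)r$. By compactness, its letters are bounded and bounded away from zero, and all the ratios in Lemma 3.2 lie in a compact subset of $(-a,b)$. The constants in $O(\cdot)$ below depend only on $a,b,c,\gamma$.

*Step 1: the blocks.* We start from a sufficiently large $n_1$ and define blocks $n_k\le i<n_{k+1}$. For the $k$th block write

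$$n=n_k,\qquad\lambda=\lambda_n,\qquad L=\lceil n^{1/5}\rceil,\qquad\Delta=\frac1{L\log n}.$$

The block has one step for each letter of the word

$$W^L\;U(s)\;(-W)^L\;(-U(s')), \tag{3.5}$$

where $s,s'\in[0,1]$ will be chosen in Step 2. This word has sum 0, and its length $2rL+O(1)$ does not depend on $s,s'$. All sums over $i$ below run over the block. Put

$$h_k=\sum_i\lambda_i,\qquad t_k=\log\log n_k,\qquad\alpha_k=\frac{h_k}{t_k+h_k}.$$

We have $h_k=O(L\lambda)=o(\Delta)$. Since $\lambda_i\ge c/i$, we also have $t_{k+1}-t_k=o(h_k)$. So $h_k$ and $t_k$ satisfy the hypotheses of Lemma 2.4 if $n_1$ is large.

Let the increments $\xi_{i+1}-\xi_i$ be $\Delta$ times the letters of (3.5), except that $h_k/t_k$ is added to the last one. Then

$$\xi_{n_k}=1,\qquad\xi_{n_{k+1}}=\frac1{1-\alpha_k},\qquad\xi_i=1+O(L\Delta). \tag{3.6}$$

The ratio of the values of $\Delta$ in consecutive blocks tends to 1. By (3.1), each $\theta_i$ with $i>n_1$ is therefore $1+o(1)$ times one of the ratios in Lemma 3.2. This includes the junctions between blocks. Hence all $\theta_i$ lie in $[-a,b]$ if $n_1$ is large.

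*Step 2: cancellation.* Within the block, $\lambda_i=\lambda(1+O(L/n))$ and $\omega_i=O(\lambda/\Delta)$. Call $(\xi_{i+1}-1)/\Delta$ the *level* of step $i$.

The steps of $W^L$ that use the $l$th letter of $W$ have the levels $p_l,\dots,p_l+L-1$. The corresponding steps of $(-W)^L$ have the levels $e+1-p_l,\dots,L+e-p_l$. Every integer strictly between $R$ and $L-R$ occurs exactly once in each list. For each $l$ and each such integer, pair the two steps $i,i'$ at that level. Their increments are opposite and $\xi_{i+1}=\xi_{i'+1}$, so

$$\omega_i+\omega_{i'}=O\Big(\frac{\lambda L}{n\Delta}\Big). \tag{3.7}$$

The remaining steps form two groups of bounded size.

- The *top group* consists of the steps of $U(s)$ and at most $K$ others. Its levels are $L+O(1)$.
- The *bottom group* consists of the steps of $-U(s')$ and at most $K$ others. Its levels are $O(1)$.

The letters of $W$ have modulus at least 1. Hence the sum of $\omega_i$ over the top group is

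$$\frac\lambda\Delta\big(\sigma(U(s))+K'+o(1)\big)$$

uniformly in $s$, where $|K'|\le K$. This sum is continuous in $s$ and has opposite signs at $s=0$ and $s=1$. Choose $s$ so that it vanishes.

By (3.7), all the pairs together contribute $O(\lambda L^2/(n\Delta))=o(\lambda/\Delta)$. The sum of $\omega_i$ over the whole block is therefore

$$\frac\lambda\Delta\big(-\sigma(U(s'))+K''+o(1)\big)$$

uniformly in $s'$, with $|K''|\le K$. Choose $s'$ so that it vanishes too. This completes the definition of $\{\theta_n\}$, which has not involved $E$, $T$ or the starting points.

We claim that every $M$-Lipschitz mapping $\Phi:[1/2,2]\to E$ satisfies

$$\Big\|\sum_i\omega_i\Phi(\xi_{i+1})\Big\|=O(\lambda)M. \tag{3.8}$$

Since $\sum_i\omega_i=0$, we may assume $\Phi(1)=0$. By (3.6) and (3.7), the pairs then contribute $O(\lambda L^3/n)M=O(\lambda)M$. The bottom group contributes $O(\lambda/\Delta)\,O(\Delta)M$. In the top group the weights have sum 0, so we may subtract $\Phi(1+L\Delta)$ and obtain the same bound. This proves (3.8).

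*Step 3: the effect of one block.* Fix $p\in\Theta$ and put

$$y_k=x_{n_k},\qquad\bar v_k=v_{n_k},\qquad N_k=\max\{\|y_k-p\|,\,2\|\bar v_k-p\|\}.$$

Write $P=P_{n_k}$, so that $P(\xi)=\bar v_k+(y_k-\bar v_k)/\xi$. Let $S=\max_i\|u_i-p\|$, so that $\|g_i\|\le2S$. Summing the last identity in (3.3), we find

$$\|P_i(\xi)-P(\xi)\|\le O(L)\,O(L\Delta)\,O(\lambda/\Delta)\,S=O(L^2\lambda)S \tag{3.9}$$

for every $i$ in the block and every value $\xi$ taken in the block. Also $\|P(\xi)-y_k\|=O(L\Delta)N_k$ for these $\xi$. Thus

$$S\le(1+O(L\Delta))N_k+O(L^2\lambda)S.$$

Since $L\Delta=1/\log n$ and $L^2\lambda=O(n^{-2/5})$, it follows that $S\le2N_k$ for large $n_1$. Consequently

$$\|x_i-y_k\|+\|u_i-y_k\|=O(1/\log n)N_k. \tag{3.10}$$

By (3.9), and because $\gamma>4/5$,

$$\sum_i|\omega_i|\,\|g_i-G(P(\xi_{i+1}))\|=O(L^4\lambda^2\log n)N_k=O(\lambda)N_k.$$

The mappings $\xi\mapsto G(P(\xi))$ and $\xi\mapsto\xi G(P(\xi))$ are $O(N_k)$-Lipschitz on $[1/2,2]$. Applying (3.8) to them gives

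$$\Big\|\sum_i\omega_ig_i\Big\|+\Big\|\sum_i\xi_{i+1}\omega_ig_i\Big\|=O(\lambda)N_k. \tag{3.11}$$

In particular, by (3.2),

$$\|\bar v_{k+1}-\bar v_k\|=O(\lambda_{n_k})N_k. \tag{3.12}$$

Next, $\xi_i\omega_i=\xi_{i+1}\omega_i-\lambda_i\xi_{i+1}$. Hence (3.2), (3.6), (3.10) and (3.11) give

$$\|w_{n_{k+1}}-(y_k-\bar v_k-h_kGy_k)\|=O(\lambda+h_k/\log n)N_k.$$

By (3.3) and (3.6), $y_{k+1}=\bar v_{k+1}+(1-\alpha_k)w_{n_{k+1}}$. Moreover, $\lambda=O(h_k/L)$ and $\alpha_k\sim h_k/\log\log n$. Together with (3.12), this yields

$$y_{k+1}=\alpha_k(\bar v_k+\epsilon_k)+(1-\alpha_k)(y_k-h_kGy_k),\qquad\|\epsilon_k\|=o(1)N_k. \tag{3.13}$$

*Step 4: convergence.* The $k$th block has at least $n_k^{1/5}$ steps, and $n_{k+1}/n_k\to1$. Therefore

$$\sum_k\lambda_{n_k}=O\Big(\sum_{m\ge1}m^{-\gamma-1/5}\Big)<\infty.$$

For large $k$ we have $\|\bar v_k+\epsilon_k-p\|\le N_k$, and so $\|y_{k+1}-p\|\le N_k$ by (3.13). With (3.12) this gives $N_{k+1}\le(1+O(\lambda_{n_k}))N_k$. Thus $\{N_k\}$ is bounded.

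It follows that $\epsilon_k\to0$ and, by (3.12), that $\bar v_k$ converges to some $v\in E$. Lemma 2.4(ii), applied to (3.13), gives $y_k\to Qv\in\Theta$. By (3.10), the whole sequence $\{x_n\}$ converges strongly to $Qv$. $\square$

We now prove the converse, allowing the parameters to be chosen adaptively. By a *rule* we mean a deterministic procedure that chooses $\theta_n$ and $\lambda_n\ge0$ from everything computed so far. It has access to $T$ only through evaluations. At each step it may evaluate $T$ at finitely many points, each in the linear span of the starting points and the values of $T$ already obtained. Prescribed sequences, line searches and restarts are all of this kind.

The proof combines successive rotations into new directions, as in [4, 9], with the resisting oracle idea of [18].

**Theorem 3.4.** *Suppose that one of the following conditions holds for all runs of a rule:*

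(a) *$\theta_n\ge0$ for all $n$;*

(b) *$|\theta_n|\le\theta$ for a fixed $\theta<1$, and $\{\lambda_n\}$ is a fixed nonincreasing sequence with $\sum\lambda_n^2<\infty$;*

(c) *$\theta_n\in[-a,1-a]$ for a fixed $a\in(0,1]$.*

*Then there are a Lipschitz convex function $F$ on $\ell^2$ attaining its minimum, and points $x_0=x_1$, such that for $A=0$, $B=\partial F$ and $\mu=1$ the sequence (1.2) does not converge strongly to a point of $\Theta$.*

*Proof.* Label an orthonormal basis as $\{e_l\}_{l\ge0}\cup\{f_i\}_{i\ge1}$. Let $\Pi$ be the orthogonal projection onto the closed span of the $e_l$, and let $x_0=x_1=e_0$. Put $\psi(t)=\int_0^t\min\{1,\max\{s,0\}\}\,ds$.

We shall choose finitely supported unit vectors $d_m$ in the range of $\Pi$, and numbers $c_m\in(0,1]$. They define

$$F_0(x)=\sup_{i\ge1}2^{-i}\psi(2^{-i}-\langle f_i,x\rangle),\qquad F_m(x)=\max\{F_{m-1}(x),\,c_m\psi(-\langle d_m,x\rangle)\},$$

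and $F_\infty=\sup_mF_m$. All these functions are nonnegative, convex and 1-Lipschitz, and they vanish at $\sum2^{-i}f_i$.

Let $C_m$ be the convex cone generated by $d_1,\dots,d_m$, with $C_0=\{0\}$. Let

$$K_m=\{x:\langle d_i,x\rangle\ge0\text{ for }1\le i\le m\}.$$

Every minimizer of $F_m$ lies in $K_m$. By *run $m$* we mean the run of the rule for $T=(I+\partial F_m)^{-1}$. We may assume that for each finite $m$ this run converges strongly to a minimizer, since otherwise we are done.

*Step 1: the resolvents.* Let $m$ be finite, let $u$ be finitely supported, and put $z=(I+\partial F_m)^{-1}u$. If $F_m(z)=0$, then $F_m(x)\le\frac12\|x-z\|^2$ for all $x$. This forces $\partial F_m(z)=\{0\}$ and $z=u$, which is impossible because $F_0(u)>0$. Hence $F_m(z)>0$.

Near $z$, the function $F_m$ is consequently a maximum of finitely many of its differentiable terms. So $u-z$ is a convex combination of their gradients. Thus $z$ is finitely supported and

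$$F_m(z)>0,\qquad\Pi(z-u)\in C_m. \tag{3.14}$$

By induction, (3.14) applies to every evaluation in run $m$.

If a convex function $F\ge F_m$ satisfies $F(z)=F_m(z)$, then $(I+\partial F)^{-1}u=z$ as well. By (3.14), any finite initial part of run $m$ is therefore shared by all later runs, including run $\infty$, provided that $c_{m+1},c_{m+2},\dots$ are small enough. When we impose this restriction, we say that the part is *frozen*.

*Step 2: the iterates move almost inside a cone.* We claim that there are $\beta\ge0$ and $\varepsilon_\nu\to0$, depending only on the rule, such that in run $m$

$$\operatorname{dist}(\Pi(x_n-x_\nu),C_m)\le\beta\|x_\nu-x_{\nu-1}\|+\varepsilon_\nu,\qquad n>\nu\ge1. \tag{3.15}$$

Put $r_i=\lambda_i(Tu_i-u_i)$. Then $\Pi r_i\in C_m$, $\|r_i\|\le\lambda_i$, and $x_{i+1}-x_i=\theta_i(x_i-x_{i-1})+r_i$.

In case (a), induction gives $\Pi(x_{i+1}-x_i)\in C_m$, and (3.15) follows. For the other cases, define $H_n=0$ and $H_i=1+\theta_{i+1}H_{i+1}$ for $i<n$. Then

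$$x_n-x_\nu=\theta_\nu H_\nu(x_\nu-x_{\nu-1})+\sum_{i=\nu}^{n-1}H_ir_i.$$

In case (c), backward induction gives $0\le H_i\le1/a$, which proves (3.15).

In case (b), we have $|H_i|\le(1-\theta)^{-1}$ and $(H_i-1)^2\le H_{i+1}^2$. The latter implies $H_i\ge\frac12(H_i^2-H_{i+1}^2)$. It therefore suffices to bound the sum with these last coefficients. Summation by parts gives

$$\Big\|\sum_{i=\nu}^{n-1}(H_i^2-H_{i+1}^2)r_i\Big\|\le\frac1{(1-\theta)^2}\Big(\lambda_\nu+\sum_{i>\nu}\|r_i-r_{i-1}\|\Big).$$

We have $\|x_{i+1}-x_i\|\le\tau_i$, where $\tau_i=\sum_{l=1}^i\theta^{i-l}\lambda_l$ is square summable. Hence

$$\|r_i-r_{i-1}\|\le(\lambda_{i-1}-\lambda_i)+2\lambda_i(2\tau_{i-1}+\tau_{i-2}).$$

The right side is summable and does not depend on the run. This proves (3.15).

*Step 3: the limits.* Let $q_m=\lim_n\Pi x_n$ in run $m$. Then $q_0=e_0$, $q_m\in K_m$, and $q_m\in\operatorname{span}\{e_0,d_1,\dots,d_m\}$. Choose increasing indices $\nu_m$ such that, in run $m$,

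$$\|\Pi x_{\nu_m}-q_m\|+\beta\|x_{\nu_m}-x_{\nu_m-1}\|+\varepsilon_{\nu_m}\le2^{-m-4}, \tag{3.16}$$

and freeze that run up to $x_{\nu_m}$. Whatever $d_{m+1}$ is, (3.15) applied to run $m+1$ gives

$$\operatorname{dist}(q_{m+1}-q_m,C_{m+1})\le2^{-m-4}. \tag{3.17}$$

*Step 4: the directions.* We choose the $d_m$ in stages $l=1,2,\dots$. Stage $l$ begins at an index $m_l$, with $m_1=0$. The induction hypothesis is that $d_1,\dots,d_{m_l}\in\operatorname{span}\{e_0,\dots,e_{l-1}\}$ and $\|q_{m_l}\|\ge3/4$. Put $\delta_l=2^{-l-3}$.

As long as $\|q_m-q_{m_l}\|<1/2$, the component of $q_m$ orthogonal to $e_l$ has norm at least $1/4$. We then let $d_{m+1}$ be the unit vector in $\operatorname{span}\{q_m,e_l\}$ that is orthogonal to $q_m+\delta_le_l$ and satisfies $\langle d_{m+1},e_l\rangle>0$. It follows that

$$\langle d_{m+1},q_m\rangle=-\delta_l\langle d_{m+1},e_l\rangle\le-\frac{\delta_l}{4(\|q_{m_l}\|+1)}.$$

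All later points $q_{m'}$ lie in $K_{m+1}$. So the points produced during the stage are uniformly separated. They lie in $\operatorname{span}\{e_0,\dots,e_l\}$, and hence cannot stay in a ball forever. The stage therefore ends at a finite index $m_{l+1}$ with

$$\|q_{m_{l+1}}-q_{m_l}\|\ge1/2. \tag{3.18}$$

For $m_l\le m<m_{l+1}$ and $i\le m$, we have $\langle d_i,q_m\rangle\ge0$ and $\langle d_i,e_l\rangle\ge0$. Thus $q_m+\delta_le_l\in K_{m+1}$, and adding an element of $C_{m+1}$ to this vector cannot decrease its norm. By (3.17),

$$\|q_{m+1}+\delta_le_l\|\ge\|q_m+\delta_le_l\|-2^{-m-4}.$$

Since $q_{m_l}\perp e_l$, we obtain

$$\|q_{m_{l+1}}\|\ge\|q_{m_l}\|-\delta_l-\sum_{m_l\le m<m_{l+1}}2^{-m-4}.$$

The losses over all stages total at most $1/4$, and $\|q_0\|=1$. So $\|q_{m_{l+1}}\|\ge3/4$, and the induction continues.

Run $\infty$ contains every frozen part. By (3.16) and (3.18), it is not a Cauchy sequence. Hence $F=F_\infty$ has the required property. $\square$

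Theorem 3.3 and parts (a) and (b) of Theorem 3.4 give the criterion announced in the introduction.

**Corollary 3.5.** *Let $\lambda_n=cn^{-\gamma}$ with $0<c\le1$ and $4/5<\gamma\le1$. Let $a,b\ge0$ and $\max\{a,b\}\neq1$. There is a sequence $\theta_n\in[-a,b]$ forming a universal pair with $\{\lambda_n\}$ if and only if $a>0$ and $\max\{a,b\}>1$.*

If we are free to choose the relaxation parameters too, the same mechanism gives fast convergence of the residuals.

**Theorem 3.6.** *Let $\varepsilon>0$. There are a universal pair with $\theta_n\in[-\varepsilon,1+\varepsilon]$ and $\lambda_n\in[0,1]$, and a constant $C_\varepsilon$, such that*

$$\|x_n-Tx_n\|\le C_\varepsilon\,\frac{\log(n+1)}n\operatorname{dist}(x_1,\Theta),\qquad n\ge1,$$

*for every real Banach space $E$, every nonexpansive $T:E\to E$ with $\Theta\ne\emptyset$, and all $x_0,x_1$. If $\theta_n$ may be any real number, the same holds without the logarithm and with an absolute constant.*

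*Proof.* Let $\eta=\frac12\min\{\varepsilon,1\}$ and $\Lambda=4/\eta$, and fix an integer $m\ge\Lambda/\eta$. We apply Lemma 3.1 starting at the index 1. The blocks are numbered $k\ge k_0$, where $k_0$ is large. Constants now depend only on $\varepsilon$.

In block $k$, put $\tau=k^{-3}$. Let $m_k=O(\log k)$ be the least positive integer with $(1+\Lambda)\pi_{m_k,1}/k\le\tau$. The increments of $\xi$ are, in order,

$$-\tau;\qquad-\Big(\frac{1+\Lambda}k-\tau\Big)\pi_{m_k,i}\quad(1\le i\le m_k);\qquad\frac\Lambda k\pi_{m,i}\quad(1\le i\le m);\qquad\frac1k,\ \frac1k,\ \frac1k.$$

Thus $\xi=1+O(1/k)$ throughout the block, and its final value is $1+2/k$.

Each of the two geometric progressions ends with a term of modulus at least $2/k$. The first begins with a term of modulus at most $\tau$, and the second with a term at most $\eta/k$. In the present normalization, the last increment of the preceding block is $1/(k+1)$. So all ratios of consecutive increments lie in $[-\eta,1+\eta]$. By (3.1), $\theta_n\in[-\varepsilon,1+\varepsilon]$ if $k_0$ is large.

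We take $\lambda_n=0$ except at two steps of each block.

- At the first step, $\lambda_n=k\tau/(1-\tau)$. Then $\omega_n=-k$.
- At the first of the last three steps, $\lambda_n=1$. This step arrives at $\xi=1$, so $\omega_n=k$.

Let $y_k$ and $\bar v_k$ be the values of $x_n$ and $v_n$ at the start of block $k$. By (3.3), the first step evaluates $G$ at

$$y_k'=y_k+\frac\tau{1-\tau}(y_k-\bar v_k)$$

and leaves $P_n(1)=y_k$ unchanged. Steps with $\lambda_n=0$ do not change $P_n$. The second evaluation is therefore made exactly at $y_k$, and afterwards $P_n(1)=Ty_k$. Consequently

$$\bar v_{k+1}=\bar v_k+k(Gy_k'-Gy_k),\qquad y_{k+1}=\frac2{k+2}\bar v_{k+1}+\frac k{k+2}Ty_k.$$

Fix $p\in\Theta$, and let $N_k=\max\{\|y_k-p\|,\|\bar v_k-p\|\}$ and $D=N_{k_0}=\|x_1-p\|$. Then

$$\|\bar v_{k+1}-\bar v_k\|\le8k^{-2}N_k,\qquad N_{k+1}\le(1+8k^{-2})N_k.$$

Hence $N_k=O(D)$ and $\sum\|\bar v_{k+1}-\bar v_k\|=O(D)$.

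We apply Lemma 2.4 from the index $k_0$, with $h_k=1$, $t_k=k/2$ and $z_k=\bar v_{k+1}$. It gives $\|Gy_k\|=O(D/k)$. If $E$ is uniformly smooth, it also shows that $y_k$ converges strongly to a point of $\Theta$.

We also have $\|Gy_k'\|=O(D/k)$. By (3.3), every $x_n$ in block $k$ therefore satisfies

$$\|x_n-y_k\|=O\big(D/k+\|Gy_k'\|+\|Gy_k\|\big)=O(D/k).$$

Thus the pair is universal, and $\|Gx_n\|=O(D/k)$ in block $k$. There we have $n=O(k\log k)$ and $k\le n+k_0$, so $1/k=O(\log(n+1)/n)$. Taking the infimum over $p$ proves the first assertion.

For the second assertion, fix $\varepsilon=1$ and replace each geometric progression by a single increment equal to its sum. The estimates are unchanged, and every block now has six steps. $\square$

**Remark 3.7.** In Theorem 3.6 only two steps per block require a value of $T$. So, even with bounded inertia, the residual is $O(1/N)$ after $N$ evaluations. By Theorem 3.4(a) and (c), the interval $[-\varepsilon,1+\varepsilon]$ cannot be replaced by $[0,\infty)$, or by any interval of length 1 that contains 0, whatever the relaxation parameters $\lambda_n\ge0$.

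**Remark 3.8.** We do not decide the boundary case $\max\{a,b\}=1$ of Corollary 3.5 when $a,b>0$. We also do not know whether a universal pair can have a constant relaxation parameter. Our results concern exact iterations, and we make no claim about the effect of rounding errors on the cancellations.

## 4. Applications

**4.1. Variational inequality problem.** Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be $\rho$-inverse strongly monotone. Denote by $VI(C,A)$ the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. This is the solution set of (1.1) when $B$ is the normal cone of $C$, whose resolvent is the metric projection $P_C$. Theorem 3.3 gives the following.

**Theorem 4.1.** *Let $VI(C,A)\ne\emptyset$ and $0<\mu\le2\rho$, and let $\{\theta_n\},\{\lambda_n\}$ be as in Theorem 3.3. For all $x_0,x_1\in H$, the sequence*

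$$u_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda_n)u_n+\lambda_nP_C(u_n-\mu Au_n)$$

*converges strongly to a point of $VI(C,A)$.*

**4.2. Convex minimization problem.** Let $f:H\to\mathbb R$ be convex with an $\ell$-Lipschitz gradient. Let $g$ be proper, convex and lower semicontinuous, and suppose that $f+g$ has a minimizer. For $0<\mu\le2/\ell$, Theorems 3.3 and 3.6 apply with $A=\nabla f$ and $B=\partial g$, and give strong convergence to a minimizer.

For $g=0$ the method takes Nesterov's form

$$u_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=u_n-\mu\lambda_n\nabla f(u_n).$$

With $\lambda_n=n^{-\gamma}$ and $4/5<\gamma\le1$, one momentum sequence in $[-\varepsilon,1+\varepsilon]$ thus makes this method converge strongly for every such $f$. In the construction for $b>1$, only two values of $\theta_n$ in each block are negative. So negative momentum is needed only on a set of indices of density zero.

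**4.3. An explicit example.** The parameters in Theorem 3.3 are found by solving two scalar equations per block. Here is a universal pair given by explicit formulas. For $k\ge1$, put

$$h_k=\frac1k,\qquad t_k=\frac12\log(k+1),\qquad\beta_k=\frac1{\sqrt{k+1}},\qquad\zeta_k=\prod_{1\le i<k}\Big(1+\frac{h_i}{t_i}\Big).$$

Define $\xi_n$ and $\lambda_n$ by the following table.

| $n$ | $4k-3$ | $4k-2$ | $4k-1$ | $4k$ |
|---|---|---|---|---|
| $\xi_n$ | $\zeta_k(1+\beta_k)$ | $\zeta_k$ | $\zeta_k(1-\beta_k)$ | $\zeta_k$ |
| $\lambda_n$ | $1/(2k)$ | $0$ | $1/(2k)$ | $0$ |

Let $\theta_1=0$ and define the other $\theta_n$ by (3.1). Then $\theta_n-(-1)^n\to0$.

To verify universality, put $y_k=u_{4k-3}$, $\bar v_k=v_{4k-3}$, $S_k=I-\frac{h_k}2G$ and $\alpha_k=h_k/(t_k+h_k)$. Lemma 3.1 gives

$$\bar v_{k+1}=\bar v_k+\frac{h_k}{2\beta_k}(Gy_k-GS_ky_k),\qquad y_{k+1}=\alpha_k\bar v_{k+1}+(1-\alpha_k)S_k^2y_k.$$

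For $p\in\Theta$ we have

$$\|\bar v_{k+1}-\bar v_k\|\le\frac{h_k^2}{\beta_k}\|y_k-p\|,\qquad\|S_k^2y_k-(y_k-h_kGy_k)\|\le h_k^2\|y_k-p\|.$$

So $\max\{\|y_k-p\|,\|\bar v_k-p\|\}$ grows by at most the factor $1+h_k^2/\beta_k$ in each block. Since $\sum h_k^2/\beta_k<\infty$, both sequences are bounded and $\bar v_k$ converges. Since $h_k^2=o(\alpha_k)$, the recursion for $y_k$ has the form (2.3) with $z_k-\bar v_{k+1}\to0$. By Lemma 2.4(ii), $y_k$ converges strongly to a point of $\Theta$ whenever $E$ is uniformly smooth. By (3.3), the four iterates $x_{4k-3},\dots,x_{4k}$ lie within $O(\beta_k)$ of $y_k$, so $\{x_n\}$ has the same limit.
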